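# A Universal Test for Computerized Adaptive Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Computerized adaptive testing (CAT) summarizes a student by a few answers, and the best questions depend on what the summary is for. We prove that one test can serve every purpose at once. Take any finite question bank and any population of students, and let each question be asked at most once. For logistic and normal-ogive models with $d$ skills, there is a single test of length $\widetilde O\big(d(\log^* T)^2/\varepsilon\big)\cdot T$ from which **every** adaptive test of length $T$ can be simulated, with squared Hellinger error $\varepsilon$. This test therefore nearly matches the optimal $T$-question test under every bounded loss. The bound does not depend on the bank size, the question parameters or the population, and $\Omega(dT/\varepsilon)$ questions can be necessary. For any model of pseudo-dimension $d$, including models with guessing and neural models, $O(dT\log(T/\varepsilon)/\varepsilon)$ questions suffice. The factor $\log T$ cannot be removed: adding a guessing parameter to the logistic model already forces length $\Omega(dT\log T/\varepsilon)$.

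## 1 Introduction

A CAT system chooses each question in light of the previous answers, so that ability can be measured with a short test. Selection rules are usually built around one objective, such as Fisher information or the prediction of held-out answers. The resulting record is then used for many things: an overall score, subscores, pass/fail decisions and recommendations.

Zhuang et al. [1] proposed viewing CAT as *data summary*. They select questions whose gradients represent the whole bank, aiming at a guarantee that covers both item response theory (IRT) and neural models. Their bound concerns the distance to the full-bank estimate. It contains a term that does not decrease with test length, and it makes no comparison with other tests.

The summary view suggests a stronger question: *can a few answers stand in for every short adaptive test that the student could have been given?* A test with this property is nearly optimal whichever target is later chosen.

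For linear regression with repeatable measurements, there is a classical answer. By the Kiefer–Wolfowitz theorem [2], one design of total weight $dT$ dominates the information matrix of every design of size $T$. CAT differs in three ways. The model is nonlinear. The competing tests are adaptive, so each can reach exponentially many questions. And a question cannot be asked again to obtain an independent answer.

The main contributions are:

- For logistic and other log-concave models, we construct a universal test that is only $\widetilde O(d(\log^*T)^2/\varepsilon)$ times longer than the tests it replaces (Theorem 1). Here $\log^*$ is the iterated logarithm, and $\widetilde O(x)$ means $O(x\log x)$.
- For every model of pseudo-dimension $d$, we obtain the factor $O(d\log(T/\varepsilon)/\varepsilon)$ (Theorem 2).
- We prove that the factor must be $\Omega(d/\varepsilon)$ for logistic models and $\Omega(d\log T/\varepsilon)$ for logistic models with guessing (Theorem 3). This determines the worst-case factor in the second class up to a constant when $\varepsilon\ge 1/T$.

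These results concern the number of questions. We do not give an efficient way to compute the test.

## 2 Problem Definitions

### 2.1 Preliminaries

The bank $Q$ is finite. The ability $\theta$ is drawn from a known population distribution $\pi$ on a compact Euclidean set $\Theta$. Given $\theta$, the answers $Y=(Y_i)_{i\in Q}$ are independent bits with laws $p_i(\cdot\mid\theta)$, which are positive and continuous in $\theta$. The vector $Y$ is drawn once, so repeating a question reveals nothing.

We consider two classes of banks.

- A bank is **log-concave in dimension $d$** if $\Theta\subset\mathbb R^d$ is a convex body and every $\log p_i(y\mid\cdot)$ is concave. Examples are the two-parameter logistic (2PL) model $p_i(1\mid\theta)=\sigma(a_i^\top\theta-b_i)$, with $\sigma$ the sigmoid, and the normal-ogive model.
- A bank has **pseudo-dimension at most $d$** if the sets $\{(i,u):p_i(1\mid\theta)\ge u\}$, $\theta\in\Theta$, have VC dimension at most $d$. This holds for the 3PL model $c_i+(1-c_i)\sigma(a_i^\top\theta-b_i)$ on $\mathbb R^d$, where each threshold defines a halfspace. Sigmoid networks such as NeuralCDM [3] have pseudo-dimension polynomial in their size [4].

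A deterministic test of length $T$ is a decision tree of depth at most $T$ that reads coordinates of $Y$. A general test is a distribution over such trees. Its *transcript* records the tree, the questions asked and the answers. We write $P^B_\theta$ for the law of the transcript of test $B$.

**Definition 1** (Risk of a test). A *task* is an action set together with a loss in $[0,1]$ that depends on $\theta$ and the action. The risk $R(B)$ is the infimum of the expected loss over all rules that choose an action from the transcript of $B$.

Logarithms are natural. Put $h^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. We use the standard facts that $h$ is a metric, that $h^2$ is jointly convex, and that $h^2\le\min(2\,\mathrm{TV},\mathrm{KL})$.

### 2.2 Universal Tests

**Definition 2** (Universal test). A test $A$ is *$(T,\varepsilon)$-universal* if, for every test $B$ of length $T$, there is a randomized map $\Gamma$ from transcripts of $A$ to transcripts of $B$ such that
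$$\mathbb E_{\theta\sim\pi}\,h^2\big(P^B_\theta,\ \Gamma P^A_\theta\big)\le\varepsilon .$$

The map $\Gamma$ does not see $\theta$. This is an averaged form of Blackwell's and Le Cam's comparison of experiments [5, 6].

**Proposition 1.** *If $A$ is $(T,\varepsilon)$-universal, then for every task and every test $B$ of length $T$,*
$$\sqrt{R(A)}\le\sqrt{R(B)}+\sqrt\varepsilon. \tag{1}$$

*Proof.* Fix a decision rule for $B$, and let $f(\theta,x)\in[0,1]$ be its loss on transcript $x$. Apply the same rule to the simulated transcript. The square roots of the two expected losses are the $L^2$ norms of $\sqrt{fP^B_\theta}$ and $\sqrt{f\,\Gamma P^A_\theta}$, under $\pi$ times counting measure. They differ by at most $\sqrt\varepsilon$, by the triangle inequality. □

For example, suppose some $T$-question test achieves $\|\hat\theta-\theta\|\le\alpha$ with probability $1-\varepsilon$. Then $A$ achieves *the same error* $\alpha$ with probability $1-4\varepsilon$, and this holds for every seminorm and every $\alpha$. Pass/fail decisions and the prediction of held-out answers are also tasks.

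## 3 The Universal Testing Framework

The universal test draws a list of $T$-question tests and gives all of them to the student. We call each one a *session*.

---
**Algorithm 1:** The universal test

**Require:** the distribution over lists of tests given by Lemma 1.

1. Draw a list $(B_1,\dots,B_j)$.
2. Run its tests in turn. When a test requests a question already asked, supply the recorded answer.

**Output:** all questions asked and their answers.

---

To analyze it, fix a distribution $\nu$ over deterministic tests of length $T$. Let $B,B_1,B_2,\dots$ be independent draws from $\nu$, independent of $(\theta,Y)$. The history $H_j$ consists of $B_1,\dots,B_j$ and their transcripts on $Y$. A *seed* is auxiliary randomness independent of all these variables.

For a deterministic test $b$, let $U_j(b)$ be the set of questions that $b$ asks on $Y$ and that do not occur in $H_j$. Define
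$$\ell^b_j(v)=\sum_{i\in U_j(b)}\log p_i(Y_i\mid v),\qquad \Delta^b_j(v)=\ell^b_j(v)-\ell^b_j(\theta).$$
Let $P^{b,j}_v$ be the law of the transcript of $b$ when answers in $H_j$ are copied and all others are drawn at ability $v$. Given $(\theta,H_j)$, the unasked answers keep their original independent laws. So the true conditional law of the transcript is $P^{b,j}_\theta$.

It suffices to predict one more session drawn from the same $\nu$.

**Lemma 1.** *Suppose that for every $\nu$ there are $j\le m$ and a law $\bar P$, determined by $H_j$, $B$ and a seed, with $\mathbb E\,h^2(P^{B,j}_\theta,\bar P)\le\varepsilon$. Then a $(T,\varepsilon)$-universal test of length $mT$ exists.*

For this, it is enough to have a substitute for $\theta$ that carries little information.

**Lemma 2.** *Let $\rho$ be a probability measure on $\Theta$ determined by $H_{j_0}$ and a seed $\omega$. Let $w$ be drawn, using a new seed, from a law that depends on $(\theta,H_{j_0},\omega)$ and has density at most $e^\beta$ with respect to $\rho$. Suppose that*
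$$\mathbb E\,\mathrm{TV}(P^{B,j}_\theta,P^{B,j}_w)\le\eta\quad\text{for all }j\ge j_0.$$
*Then for every $k\ge1$ there are $j<j_0+k$ and a law $\bar P$ determined by $(H_j,B,\omega)$ with $\mathbb E\,h^2(P^{B,j}_\theta,\bar P)\le 8\eta+2\beta/k$.*

### 3.1 Log-Concave Models

The sessions are not independent given $\theta$, because they share answers. An ability fitted to past sessions may explain a new session well only because it overfits the shared questions. We control this effect in rounds.

**Definition 3** (Region). An *$(L,\eta)$-region at time $j$* is a convex body $C\subseteq\Theta$, determined by $H_j$ and a seed, with the following property. If $V$ is drawn uniformly from $C$ using a new seed, then for every $j'\ge j$,
$$\Pr\big[\theta\notin C\ \text{ or }\ \Delta^B_{j'}(V)<-L\big]\le\eta.$$

**Lemma 3.** *Let the bank be log-concave in dimension $d$. Let $0<\delta\le1/12$ and $k=\lceil c_0(d/\delta)\log(d/\delta)\rceil$, where $c_0$ is a sufficiently large absolute constant.*

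*(a) There is a $(kT^2,2\delta)$-region at time $k$.*

*(b) If there is an $(L,\eta)$-region at time $j$ with $L\ge1$, then there is a $(12d\log L+38k,\ \eta+7\delta)$-region at time $j+k$.*

Part (b) is the main step. The old region was fixed before the new answers were seen, so a volume ratio bounds how much a point of the new region can overfit them. Each round thus replaces the likelihood deficit $L$ by roughly its logarithm.

**Theorem 1** (Log-concave banks). *Let $T\ge2$ and $0<\varepsilon\le1/2$. For every log-concave bank in dimension $d$ and every $\pi$, there is a $(T,\varepsilon)$-universal test of length*
$$O\!\left(\frac{dT(\log^*T)^2}{\varepsilon}\,\log\frac{d\log^*T}{\varepsilon}\right).$$

### 3.2 General Models

Without convexity, we take the substitute in Lemma 2 from a finite list.

**Theorem 2** (General banks). *Let $T\ge2$ and $0<\varepsilon\le1/2$. For every bank of pseudo-dimension at most $d$, with $d\ge1$, and every $\pi$, there is a $(T,\varepsilon)$-universal test of length*
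$$O\!\left(\frac{dT}{\varepsilon}\log\frac T\varepsilon\right).$$

The constants in both theorems are absolute, and the proofs are in the Appendix. The size of $\Theta$ plays no role. Hence the theorems extend to unbounded populations, such as Gaussians: restricting to a ball of mass at least $1-\varepsilon$ adds at most $2\varepsilon$ to the error.

**Complexity Analysis.** The distribution in Algorithm 1 is the solution of a finite zero-sum game, computed once for the bank and population. The strategies in this game are decision trees, so solving it directly is impractical. We have also not optimized the constants for short operational tests.

## 4 Lower Bounds

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for $0<\varepsilon\le1/50$.*

*(a) For $d\ge2$ and $T\ge2$, there are a 2PL bank in dimension $d$ and a population for which every $(T,\varepsilon)$-universal test has length at least $c\,dT/\varepsilon$.*

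*(b) For $d\ge5$ and $T\ge1/c$, there are a 3PL bank in dimension $d$, with all guessing parameters equal to $1/2$, and a population for which every $(T,\varepsilon)$-universal test has length at least $c\,dT\log T/\varepsilon$.*

*Both bounds hold even if the test is only required to satisfy (1), and only against non-adaptive tests $B$.*

**Discussion.** Fix $d\ge5$ and a small $\varepsilon$. For 2PL banks, a universal test needs a number of questions that is linear in $T$, up to powers of $\log^*T$. For 3PL banks, the worst case is $\Theta(T\log T)$. In the construction for (b), lucky guesses hide the few answers that reflect knowledge. About $\log T$ different test forms must then be combined before they say anything about one another.

## 5 Related Works

**Computerized Adaptive Testing.** Chang and Ying [7] proved consistency and asymptotic normality for information-based selection. Li and Zhao [8] proved asymptotic optimality of greedy rules when experiments can be repeated. Lee and Li [9] treat a weighted squared error in multidimensional 2PL testing, and extend the asymptotic analysis to questions used only once. These results fix a criterion and let the length grow. Ours hold at every length and for all bounded losses together, at the price of a longer test. The data-summary viewpoint comes from [1].

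**Experimental Design and Active Learning.** The factor $d$ has its origin in [2]. Song [10] shows that repeating one experiment dominates all adaptive policies when that experiment dominates each available one. Chen et al. [11] analyze greedy information maximization under a condition on the noise. Zhou, Price and Nguyen [12] give an active logistic regression algorithm whose label complexity for a specified accuracy is polynomially competitive with the optimum.

**Learning from Trajectories.** Predicting a new session resembles learning an autoregressive model [13, 14, 15, 16]. The counting step in Theorem 2 follows the growth-function argument used in [14]. Li [15] removes the dependence on length for deterministic models. Those works observe independent trajectories, which a single student does not provide.

Several of our tools are classical. Helly-type arguments give generalization bounds for random convex constraints [17]. Shrinking a convex body toward a point to bound a mixture likelihood appears in [18]. Lemma 2 uses the information chain rule as in [19], and Lemma 5 uses the averaging of two densities familiar from [20].

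## 6 Conclusion

One adaptive test can replace all adaptive tests of a given length, on any finite bank and without repeating a question. For models of pseudo-dimension $d$, the worst-case overhead at fixed small error is $\Theta(d\log T)$. For logistic models it is nearly linear in $d$ and nearly independent of $T$. We leave open whether the factors $\log^*T$ and $\log(d/\varepsilon)$ in Theorem 1 can be removed, and whether a test of comparable length can be computed efficiently.

## References

[1] Y. Zhuang et al. A bounded ability estimation for computerized adaptive testing. NeurIPS, 2023.

[2] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.

[3] F. Wang et al. Neural cognitive diagnosis for intelligent education systems. AAAI, 2020.

[4] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.

[5] D. Blackwell. Equivalent comparisons of experiments. Ann. Math. Statist., 1953.

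[6] L. Le Cam. Sufficiency and approximate sufficiency. Ann. Math. Statist., 1964.

[7] H.-H. Chang and Z. Ying. Nonlinear sequential designs for logistic item response theory models with applications to computerized adaptive tests. Ann. Statist., 2009.

[8] X. Li and H. Zhao. Globally-optimal greedy experiment selection for active sequential estimation. arXiv:2402.08602.

[9] S. Lee and X. Li. On the asymptotics of item selection in multidimensional computerized adaptive testing. arXiv:2608.00201.

[10] X. Song. Pre-disclosure experiment menus: oracle-relative risk and joint sample–menu asymptotics. arXiv:2608.22905.

[11] Y. Chen, S. H. Hassani, A. Karbasi and A. Krause. Sequential information maximization: when is greedy near-optimal? COLT, 2015.

[12] Y. Zhou, E. Price and T. Nguyen. Near-polynomially competitive active logistic regression. arXiv:2503.05981.

[13] D. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.

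[14] N. Joshi et al. A theory of learning with autoregressive chain of thought. COLT, 2025.

[15] Z. Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423.

[16] I. Doron-Arad, I. Mehalel and E. Mossel. Stochastic autoregressive learning. arXiv:2608.07224.

[17] G. Calafiore and M. Campi. Uncertain convex programs: randomized solutions and confidence levels. Math. Program., 2005.

[18] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. Machine Learning, 1999.

[19] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. Ann. Statist., 1999.

[20] S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge, 2000.

[21] M. Naszódi. Proof of a conjecture of Bárány, Katchalski and Pach. Discrete Comput. Geom., 2016.

[22] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.

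## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Consider a list $\mathbf b$ of at most $m$ deterministic tests of length $T$, and one further such test $b$. Let $e(\mathbf b,b)$ be the least possible expected $h^2$ between

- the law of the transcript of $b$ given $\theta$ and the history of $\mathbf b$, and
- a law chosen from that history alone.

The minimum exists by compactness, and $e$ is a finite matrix.

By hypothesis, for every $\nu$ some list has $\mathbb E_{b\sim\nu}\,e(\mathbf b,b)\le\varepsilon$. The minimax theorem gives a distribution over lists with $\mathbb E_{\mathbf b}\,e(\mathbf b,b)\le\varepsilon$ for every $b$. Let $A$ be Algorithm 1 with this distribution, and let $\Gamma$ sample from the minimizing law.

For fixed $\theta$, average over the list and its history. The true conditional laws average to $P^b_\theta$, and the predicted laws average to $\Gamma P^A_\theta$. Joint convexity of $h^2$ gives the bound in Definition 2. For a randomized competitor, $\Gamma$ first draws its tree. □

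*Proof of Lemma 2.* Write $F_j=(H_j,\omega)$. Given $(\theta,F_{j_0})$, the point $w$ is independent of later histories. Therefore
$$I(w;H_{j_0+k}\mid F_{j_0})\le I(w;\theta\mid F_{j_0})\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(w\mid\theta,F_{j_0})\,\big\|\,\rho\big)\le\beta .$$
By the chain rule, some $j\in[j_0,j_0+k)$ has $I(w;H_{j+1}\mid F_j)\le\beta/k$. Define
$$P'=\mathbb E[P^{B,j}_\theta\mid w,F_j,B],\qquad \bar P=\mathbb E[P^{B,j}_\theta\mid F_j,B].$$
Both $B$ and $B_{j+1}$ have law $\nu$ and are independent of $(\theta,Y,w,F_j)$. So the last mutual information equals $\mathbb E\,\mathrm{KL}(P'\|\bar P)$, and $\mathbb E\,h^2(P',\bar P)\le\beta/k$.

Convexity gives $\mathbb E\,\mathrm{TV}(P',P^{B,j}_w)\le\eta$. Hence $\mathbb E\,\mathrm{TV}(P^{B,j}_\theta,P')\le2\eta$ and $\mathbb E\,h^2(P^{B,j}_\theta,P')\le4\eta$. The triangle inequality for $h$ completes the proof. □

## B Proof of Lemma 3

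For $c_0$ large enough,
$$d\log(50k/\delta)\le\delta k. \tag{2}$$
In particular, $\log(k/\delta)\le k$ and $12d\le12d\log k\le k$.

We use one martingale fact repeatedly. Condition on $\theta$, $H_j$, a test $b\in\{B,B_{j+1},B_{j+2},\dots\}$ and any seeds. Let $f_i\ge0$ be functions determined by this information, with $\sum_y p_i(y\mid\theta)f_i(y)\le1$. Revealing the answers in $U_j(b)$ in the order in which $b$ asks for them gives
$$\mathbb E\prod_{i\in U_j(b)}f_i(Y_i)\le1. \tag{3}$$

We also use the quantitative Helly theorem [21]. It states that if finitely many convex sets in $\mathbb R^d$ have an intersection of finite positive volume, then some at most $2d$ of them have an intersection whose volume is at most $(c_1d)^{2d}$ times as large. Here $c_1$ is an absolute constant.

**Lemma 4.** *Let $K_1,\dots,K_{k+1}$ be i.i.d. draws from a finite family of compact convex sets in $\mathbb R^d$, and put $K=K_1\cap\dots\cap K_k$. If $\operatorname{vol}K>0$, draw $V$ uniformly from $K$ using a new seed. For $k$ as in Lemma 3,*
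$$\Pr[\operatorname{vol}K>0,\ V\notin K_{k+1}]\le\delta.$$

*Proof.* Let $W=\{v:\Pr[v\notin K_1]>\delta/2\}$. For a nonempty $S\subseteq[k]$ with $|S|\le2d$, put $K_S=\bigcap_{l\in S}K_l$. Condition on the sets indexed by $S$. Each point of $W\cap K_S$ lies in all the remaining sets with probability at most $e^{-\delta(k-2d)/2}$. So, with $0/0=0$,
$$\mathbb E\,\frac{\operatorname{vol}(W\cap K)}{\operatorname{vol}K_S}\le e^{-\delta(k-2d)/2}.$$
When $\operatorname{vol}K>0$, quantitative Helly gives $1/\operatorname{vol}K\le(c_1d)^{2d}\sum_S1/\operatorname{vol}K_S$. There are at most $k^{2d}$ sets $S$. Thus, for large $c_0$,
$$\Pr[\operatorname{vol}K>0,\ V\in W]\le(c_1dk)^{2d}e^{-\delta(k-2d)/2}\le\delta/2.$$
A point outside $W$ misses $K_{k+1}$ with probability at most $\delta/2$. □

A lower bound on a sum of log-likelihood ratios does not pass to a subset of its terms. The next lemma converts it into an upper bound on a sum of nonnegative terms, which does.

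**Lemma 5.** *For fixed $\theta$ and $v$, put*
$$x_i(v)=\log\frac{p_i(Y_i\mid v)}{p_i(Y_i\mid\theta)},\qquad \phi_i(v)=\log\cosh\frac{x_i(v)}2+h^2\big(p_i(\cdot\mid\theta),p_i(\cdot\mid v)\big)\ge0.$$
*If $Y_i\sim p_i(\cdot\mid\theta)$, then $\mathbb E\,e^{x_i/2+\phi_i/4}\le1$ and $\mathbb E\,e^{-x_i/2-\phi_i}\le1$.*

*Proof.* Let $p,q$ be the answer laws at $\theta,v$. Write $x=x_i(v)$, $u=\log\cosh(x/2)$ and $h^2=h^2(p,q)$. Then
$$\mathbb E\,e^{x/2+u}=\mathbb E\,\frac{1+e^x}2=1,\qquad \mathbb E\,e^{x/2+h^2/2}=\Big(1-\frac{h^2}2\Big)e^{h^2/2}\le1.$$
Cauchy–Schwarz gives $\mathbb E\,e^{x/2+u/2+h^2/4}\le1$, which implies the first claim because $u\ge0$. The second claim follows from
$$\mathbb E\,e^{-x/2-u}=\sum_y\frac{2p^2}{p+q}=1+\sum_y\frac{(p-q)^2}{2(p+q)}\le1+h^2\le e^{h^2}.\qquad\square$$

*Proof of Lemma 3(a).* Put $\gamma=\delta/(kT)$ and
$$K(b)=\{v\in\Theta:\ p_i(Y_i\mid v)\ge\gamma\text{ for every question } i\text{ that } b\text{ asks on }Y\}.$$
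These sets are compact and convex. Let $K=\bigcap_{l\le k}K(B_l)$. Take $C=K$ if $K$ has positive volume, and $C=\Theta$ otherwise.

At most $kT$ questions are asked. Except with probability $\delta$, each recorded answer therefore has probability greater than $\gamma$ under $\theta$. Then $\theta\in K$, and $K$ has positive volume by continuity.

Given $(\theta,Y)$, the sets $K(B_1),\dots,K(B_k),K(B)$ are i.i.d. By Lemma 4, $V\in K(B)$ except with a further probability $\delta$. In that case, for every $j'\ge k$,
$$\Delta^B_{j'}(V)\ge T\log\gamma\ge-T(k+\log T)\ge-kT^2.\qquad\square$$

*Proof of Lemma 3(b).* Let $C$ be the given region and $\rho$ the uniform law on $C$. Draw $V_0\sim\rho$ using a new seed. Put $t=\log(k/\delta)\le k$ and $M=d\log L+3k$. For a test $b$, let
$$\mu(b)=\log\int e^{\ell^b_j(v)}\,d\rho(v).$$
Call $b$ *active* if $\ell^b_j(V_0)\ge\mu(b)-t-L$, and define
$$K(b)=\begin{cases}\{v\in C:\ \ell^b_j(v)\ge\mu(b)-t-1\}&\text{if }b\text{ is active},\\ C&\text{otherwise.}\end{cases}$$
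Let $K=\bigcap_{l=j+1}^{j+k}K(B_l)$. The new region is $K$ if it has positive volume, and $C$ otherwise. It is convex and is determined by $H_{j+k}$ and the seeds. Let $V$ be uniform on it, and fix $j'\ge j+k$. We discard events of total probability at most $\eta+7\delta$.

**Step 1: Basic events (cost $\eta+2\delta$).** By the definition of a region, we may assume
$$\theta\in C,\qquad\Delta^B_j(V_0)\ge-L. \tag{4}$$
For each of the $k+1$ tests $b=B_{j+1},\dots,B_{j+k},B$, Fubini's theorem and (3) give $\mathbb E\,e^{\mu(b)-\ell^b_j(\theta)}\le1$. By Markov's inequality and a union bound, we may assume that all of them satisfy
$$\ell^b_j(\theta)\ge\mu(b)-t. \tag{5}$$
It follows that $\theta\in K$ and that $B$ is active.

**Step 2: The new region is not too small (cost $\delta$).** For $v\in C$, let $J(v)$ be the set of $l\in\{j+1,\dots,j+k\}$ with $\ell^{B_l}_j(v)\ge\mu(B_l)-t-L$. The map $J$ divides $C$ into at most $2^k$ cells, and this partition does not depend on $V_0$. We may therefore assume that the cell containing $V_0$ has $\rho$-measure at least $\delta2^{-k}$.

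Let $v$ lie in this cell and let $B_l$ be active, so that $l\in J(v)$. Concavity and (5) give
$$\ell^{B_l}_j\Big(\theta+\frac{v-\theta}L\Big)\ge\mu(B_l)-t-1.$$
Hence $K$ contains the cell shrunk toward $\theta$ by the factor $1/L$, and
$$\rho(K)\ge\delta2^{-k}L^{-d}\ge e^{-M+k}. \tag{6}$$

**Step 3: $V$ fits the questions that were new at time $j$ (cost $2\delta$).** The set $D=\{v\in C:\Delta^B_j(v)\ge-L\}$ does not depend on $V_0$. So $\Pr[V_0\in D,\ \rho(D)<\delta]\le\delta$. In view of (4), we may assume $\rho(D)\ge\delta$.

Shrinking $D$ toward $\theta$ by the factor $1/L$ gives a subset of $C$ on which $\Delta^B_j\ge-1$. Therefore
$$\mu(B)\ge\ell^B_j(\theta)-1-\log(1/\delta)-d\log L.$$
Given $(\theta,Y,H_j,C,V_0)$, the sets $K(B_{j+1}),\dots,K(B_{j+k}),K(B)$ are i.i.d. By Lemma 4, we may assume $V\in K(B)$. Since $B$ is active,
$$\sum_{i\in U_j(B)}x_i(V)=\Delta^B_j(V)\ge-\big(d\log L+\log(1/\delta)+t+2\big)\ge-M. \tag{7}$$

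**Step 4: Overfitting is bounded (cost $\delta$).** Let
$$W=\Big\{v\in C:\ \sum_{i\in U_j(B)}\big(x_i(v)/2+\phi_i(v)/4\big)>M\Big\}.$$
The measure $\rho$ is determined at time $j$. So Lemma 5, (3), Markov's inequality and Fubini's theorem give $\mathbb E\,\rho(W)\le e^{-M}$.

When (6) holds, the conditional density of $V$ with respect to $\rho$ is at most $e^{M-k}$. The probability that (6) holds and $V\in W$ is thus at most $e^{-k}\le\delta$. We may assume $V\notin W$. Together with (7), this gives
$$\sum_{i\in U_j(B)}\phi_i(V)\le6M. \tag{8}$$

**Step 5: Removing the shared questions (cost $\delta$).** The point $V$ is determined by $H_{j'}$ and the seeds. Apply (3) at time $j'$ with the second inequality of Lemma 5. Except with probability $e^{-k}\le\delta$,
$$\sum_{i\in U_{j'}(B)}\big(-x_i(V)/2-\phi_i(V)\big)\le k.$$
Since $U_{j'}(B)\subseteq U_j(B)$ and $\phi_i\ge0$, (8) yields
$$\Delta^B_{j'}(V)\ge-12M-2k=-(12d\log L+38k).\qquad\square$$

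## C Proof of Theorem 1

Fix $\nu$. Put $r=\log^*T\ge1$ and $\delta=\varepsilon/(82r)$, and take $k$ from Lemma 3. Define $T_0=T$ and $T_{s+1}=\max(1,\log T_s)$, so that $T_r=1$.

We claim that there is a $(50kT_s^2,(7s+2)\delta)$-region at time $(s+1)k$. Lemma 3(a) gives the case $s=0$. The inductive step follows from Lemma 3(b), because
$$12d\log(50kT_s^2)+38k\le k\,(39+\log50+2\log T_s)\le50kT_{s+1}^2.$$

We obtain a $(50k,9r\delta)$-region $C$ at time $j_0=(r+1)k$. Let $\rho$ be uniform on $C$, draw $V\sim\rho$ using a new seed, and put
$$w=\theta+\frac{\delta}{50k}(V-\theta)\quad\text{if }\theta\in C,\qquad w=V\quad\text{otherwise}.$$
The conditional density of $w$ with respect to $\rho$ is at most $(50k/\delta)^d$. By (2), we may take $\beta=\delta k$ in Lemma 2.

For each $j\ge j_0$, concavity gives $\Delta^B_j(w)\ge-\delta$ with probability at least $1-9r\delta$. Hence
$$\mathbb E\,\mathrm{TV}(P^{B,j}_\theta,P^{B,j}_w)=\mathbb E\big(1-e^{\Delta^B_j(w)}\big)_+\le9r\delta+\delta\le10r\delta.$$
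Lemma 2 gives prediction error at most $80r\delta+2\delta\le\varepsilon$ within $(r+2)k$ sessions. This number does not depend on $\nu$. Lemma 1 now gives a universal test of length $(r+2)kT$, which is the stated bound. □

## D Proof of Theorem 2

Fix $\nu$. Put $\delta=\varepsilon/26$, $N=\lceil T/\delta\rceil$ and $k=\lceil c_2(d/\delta)\log(T/\delta)\rceil$, with $c_2$ a large absolute constant.

Call $\lfloor Np_i(1\mid v)\rfloor$ the *level* of ability $v$ on question $i$. It is determined by $N$ threshold comparisons. By Sauer's lemma, the number of level vectors on any $2kT$ questions is at most
$$\Phi=(2ekTN/d)^d.$$
For large $c_2$, we have $\log\Phi\le\delta k$ and $2\Phi\,2^{-\delta k/2}\le\delta$.

After $k$ sessions, choose one representative ability for each level vector on the questions asked. Let $\rho$ be uniform on the representatives, and let $w$ represent the level vector of $\theta$. The density condition of Lemma 2 holds with $\beta=\delta k$.

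Condition on $(\theta,Y)$. For $v\in\Theta$, let $E_v$ be the set of tests that, run on $Y$, ask a question on which $v$ and $\theta$ have different levels. The family $(E_v)$ has at most $\Phi$ traces on any $2k$ tests.

For such a family and $\delta k\ge8$, the double-sampling bound [22] states the following: with probability at least $1-2\Phi\,2^{-\delta k/2}$, a sample of $k$ independent draws from $\nu$ meets every member of $\nu$-measure greater than $\delta$. None of $B_1,\dots,B_k$ lies in $E_w$. Therefore $\Pr[B\in E_w]\le2\delta$.

Now fix $j\ge k$ and condition instead on $(\theta,H_j,B)$, which determines $w$. Couple the runs of $B$ under $P^{B,j}_\theta$ and $P^{B,j}_w$, question by question. Copied answers agree. A new question with equal levels separates the runs with probability at most $1/N$. Hence
$$\mathbb E\,\mathrm{TV}(P^{B,j}_\theta,P^{B,j}_w)\le\Pr[B\in E_w]+T/N\le3\delta.$$
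Lemma 2 gives error at most $26\delta=\varepsilon$ within $2k$ sessions, and Lemma 1 completes the proof. □

## E Proof of Theorem 3

Put $G=\lfloor1/(50\varepsilon)\rfloor$. For each part we first build a *unit*, in which response probabilities may equal 0 or 1. Its population is uniform on $G$ equal groups. Each group has $\kappa$ tasks, whose losses vanish when the student is outside that group. The *total loss* is the sum of all task losses divided by $\kappa$, so it lies in $[0,1]$. We establish two properties:

- **(P1)** Each task has a non-adaptive test of length $T$ with risk at most $0.26/G$.
- **(P2)** Every test of length at most $N_0$ has expected total loss at least $0.485$.

It suffices to prove (P2) for deterministic tests and decision rules.

**The unit for (a).** The student is a point $u\in\{1,\dots,GT\}$, and each group has $T$ points. Question $z$ is answered correctly exactly when $u=z$. Take $\kappa=1$. Task $g$ is to guess $u$, with loss 1 if $u$ is in group $g$ and the guess is wrong. Asking the $T$ questions of that group gives risk 0.

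Let $N_0=GT/100$, and follow the branch of a test on which every answer is wrong. The total loss is 1 unless $u$ is one of the points asked on this branch or one of the $G$ guesses at its end. Its expectation is therefore at least $1-0.01-1/T\ge0.49$.

**The unit for (b).** Let $\kappa=\lfloor\frac12\log_2T\rfloor$. Let $q$ be the largest multiple of $\kappa$ with $T':=2\kappa q\le T$. For large $T$, we have $T'\ge T/2$. Group $g\in\{0,\dots,G-1\}$ consists of the integer points $(u,v)$ with $0\le u-gT'<q$ and $0\le v<q$.

For each direction $s\in\{\kappa,\dots,2\kappa-1\}$, consider the lines $u+sv=z$ that contain a point of the population. On group $g$ we have $z\in[gT',(g+1)T')$. So each line meets only one group, and each group has at most $T'$ lines in each direction. A line contains at most $q/\kappa$ points, which is a fraction $2/T'$ of its group.

There is one question for each line. A student on the line answers correctly, and any other student answers with a fair coin. In task $(g,s)$, the action is a union $W$ of direction-$s$ lines of group $g$. For a student $\xi$ in that group, the loss is
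$$\tfrac12\big(\mathbf 1[\xi\notin W]+|W|/q^2\big).$$
Asking all these lines and keeping those answered correctly gives risk at most $\big(\frac14+\frac1{2T'}\big)/G$. This proves (P1).

For (P2), let $N_0=G\kappa T'/100$. Write $\mathbb E_0$ for expectation when all answers are fair coins. For a line $\lambda$, put $f_\lambda=2Y_\lambda$ if it is asked and $f_\lambda=1$ otherwise. The likelihood ratio of the transcript under $\xi$ is $Z_\xi=\prod_{\lambda\ni\xi}f_\lambda$.

The expected loss of task $(g,s)$ is $(1-\alpha_{g,s})/(2G)$, where
$$\alpha_{g,s}=\frac1{q^2}\,\mathbb E_0\sum_{\xi\in\text{group }g}Z_\xi\Big(\mathbf 1[\xi\in W]-\frac{|W|}{q^2}\Big).$$
The expression in parentheses sums to zero over the group, is constant on direction-$s$ lines, and has absolute value at most 1. Summing over these lines,
$$\alpha_{g,s}\le\frac1{q^2}\sum_\lambda\mathbb E_0\Big|\sum_{\xi\in\lambda}(Z_\xi-1)\Big|.$$

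Fix $\lambda$. For $\xi\in\lambda$, let $Z'_\xi$ be the product defining $Z_\xi$ with the factor $f_\lambda$ omitted. Any product of distinct factors $f_{\lambda'}$ has $\mathbb E_0$-mean 1, since it is a martingale along the test. Two points of $\lambda$ share no other line. So the variables $Z'_\xi$ have mean 1 and are uncorrelated. Their variances are at most $2^\kappa$, since $0\le Z'_\xi\le2^\kappa$.

Writing $Z_\xi-1=f_\lambda(Z'_\xi-1)+(f_\lambda-1)$, we obtain
$$\mathbb E_0\Big|\sum_{\xi\in\lambda}(Z_\xi-1)\Big|\le2\sqrt{2^\kappa|\lambda|}+|\lambda|\Pr\nolimits_0[\lambda\text{ is asked}].$$
By Cauchy–Schwarz, $\sum_\lambda\sqrt{|\lambda|}\le q\sqrt{T'}$. Let $N_{g,s}$ count the questions asked in group $g$ and direction $s$. Then
$$\alpha_{g,s}\le\frac{4\kappa\,2^{\kappa/2}}{\sqrt{T'}}+\frac{2\,\mathbb E_0N_{g,s}}{T'}.$$
The first term is at most $0.01$ for large $T$. The second averages to at most $0.02$ over $(g,s)$. The expected total loss is thus at least $(1-0.03)/2=0.485$, which proves (P2).

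**Independent copies.** Take $m$ independent units, each with its own questions and tasks. Use $m=\lfloor d/2\rfloor$ in (a) and $m=\lfloor d/5\rfloor$ in (b).

Suppose a test $A$ has length at most $mN_0/100$. Some unit receives at most $N_0/100$ questions in expectation, and hence more than $N_0$ questions with probability at most $0.01$. Simulate the other units internally, and stop before exceeding $N_0$ questions in this one. The result is a test for a single unit.

By (P2), the expected total loss of $A$ on this unit is at least $0.475$, whatever decision rules it uses. So some task has $R(A)\ge0.475/G$.

**Realization by logistic questions.** In (a), give a unit the ability vector $(u,-u^2)$ and use the response probabilities
$$\sigma\big(\Lambda[\tfrac12-(u-z)^2]\big).$$
In (b), use the ability vector $(u,v,-u^2,-uv,-v^2)$ and the response probabilities
$$\tfrac12+\tfrac12\,\sigma\big(\Lambda[\tfrac12-(u+sv-z)^2]\big).$$
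In both cases the argument of $\sigma$ is affine in the ability vector. Concatenate the $m$ units and pad with zero coordinates. This gives a 2PL bank and a 3PL bank, respectively, in $\mathbb R^d$.

The bank and the population are finite. For large $\Lambda$, the joint law of ability and all answers is therefore within total variation $0.005/G$ of the idealized law. Some task then has $R(A)\ge0.47/G$, while a non-adaptive test $B$ of length $T$ has $R(B)\le0.27/G$. Since
$$\frac{(\sqrt{0.47}-\sqrt{0.27})^2}{G}>\frac{0.02}{G}\ge\varepsilon,$$
inequality (1) fails. A universal test must therefore have length greater than $mN_0/100$. This is $\Omega(dT/\varepsilon)$ in (a) and $\Omega(dT\log T/\varepsilon)$ in (b). □
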